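# Sequential Covers of Polynomial Size for Every VC Class

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online prediction when the features are drawn from an unknown distribution and the labels are arbitrary. A basic tool here is a *stochastic sequential cover*: a fixed set of online predictors which, with high probability, reproduces every labeling that a hypothesis class induces on the $T$ features. Wu, Heidari, Grama and Szpankowski constructed covers of size $\exp(O(d\log^2T))$ for classes of VC dimension $d$, and left open whether polynomial size is always possible.

We show that it is: $(eT/d)^{12d}/\delta^2$ predictors suffice with probability $1-\delta$. For constant $\delta$ this is optimal up to the constant in the exponent. It gives the optimal regret $\Theta(d\log(T/d))$ for logarithmic loss over VC classes, and for square loss over classes of pseudo-dimension $d$. For multi-valued labels we prove that a second logarithm, in the number of labels, is necessary and sufficient. The construction builds on the covers that semi-private learners obtain from unlabeled public data. We let each half of the stream serve as public data for the other half.

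## 1 Introduction

This paper concerns a model of prediction that lies between statistical and adversarial learning. Features $X_1,\dots,X_T$ arrive one at a time, drawn independently from an unknown distribution. After each feature the learner makes a prediction and then sees a label, about which nothing is assumed.

Wu et al. [WHGS23] introduced stochastic sequential covers for this model. A cover of a class $\mathcal H$ is a finite set of experts, each of which sees only the features so far. With high probability, every $h\in\mathcal H$ must agree with some expert in all $T$ rounds. They proved that VC dimension $d$ guarantees a cover of size $\exp(O(d\log^2T))$, and left the following question open.

> *Does every class of finite VC dimension have a stochastic sequential cover of size polynomial in $T$?*

The question matters for three reasons. First, a cover reduces an infinite class to finitely many experts. For logarithmic and square loss, the regret is proportional to the logarithm of the number of experts, so any excess in the exponent passes directly to the regret.

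Second, it governs a problem in universal coding with side information [FF17, BK21], where the bias of each bit is selected by an unknown member of a VC class. The redundancy is $O(d\log T)$ if the feature distribution is known. Without that knowledge, the best bound we are aware of is $O(d\log^2T)$ [BFR23, WHGS23].

Third, it measures the value of seeing the future. If all features are given in advance, $(eT/d)^d$ experts suffice by Sauer's lemma. If an adversary chooses them online, thresholds on the line already require $2^T$ experts. We show that random features cost only a constant factor in the exponent compared with the first extreme.

### Main Results

Our upper bounds hold for all exchangeable features, including a fixed set of points in random order. The lower bound holds for i.i.d. features.

1. **Upper bound.** Every class of VC dimension $d$ has a cover of size $(eT/d)^{12d}/\delta^2$ with failure probability $\delta$. For labels in $\{0,\dots,M\}$, pseudo-dimension $d$ and constant $\delta$, the logarithm of the size is $O(d\log(M+1)\log(eTM/d))$.

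2. **Lower bound.** For some classes of pseudo-dimension $d$, the logarithm of the size must be $\Omega(d\log(M+1)\log(T/d))$. This matches the upper bound whenever $M$ is at most polynomial in $T/d$. In particular, covering real-valued classes to uniform accuracy $1/T$ does require $\exp(\Omega(\log^2T))$ experts.

3. **Optimal regret.** Regret $O(d\log(eT/d))$ is achievable against arbitrary labels in the coding problem above, and for square loss over every class of pseudo-dimension $d$. The same bound holds for logarithmic loss over such classes when the model is well specified. All three bounds are tight.

For logarithmic loss with both a general real-valued class and arbitrary labels, our bound exceeds the lower bound by a factor of $\log\log T$ for fixed $d$. We do not close that gap, and we make no claim of computational efficiency.

### Techniques

**Upper bound.** We start from the semi-private learner of Beimel, Nissim and Stemmer [BNS13] and Alon, Bassily and Moran [ABM19]. It keeps one hypothesis for each pattern of $\mathcal H$ on an *unlabeled* sample, and selects among these using a separate labeled sample. The key point of [ABM19] is that $m$ unlabeled points give a cover of accuracy about $d/m$. Such a rate sums over time to $d\log T$.

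Rebuilding that cover whenever the sample doubles is too expensive. Selecting from it costs about $d\log T$ in each of $\log T$ epochs. We instead maintain the cover continuously and pay only for its *growth*. Each round receives one of two random colors. The forecaster for a color treats the points of the other color as unlabeled, and predicts by counting surviving patterns. Its loss telescopes to the total logarithmic growth of its cover, and the expected growth in round $t$ is $O(d/t)$.

Ignoring labels is essential for this forecaster. If it used them all, only one pattern would survive, and for the class of singletons every new point could split that pattern in two.

**Lower bound.** As in [ABM19], we put the informative part of the distribution in a component too rare to have been observed. Repeating this at geometrically many scales forces the experts to guess a fresh label at most of the scales.

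### Related Work

The closest work is [WHGS23]. Its cover runs the one-inclusion predictor of [HLW94] and lists the rounds in which it errs. There are $O(d\log T)$ such rounds, and naming each costs $\log T$ bits. That paper obtains a single logarithm under an additional assumption, finite Star-Littlestone dimension. We borrow its method of exposing a random permutation backwards and then taking a union bound over patterns. Listing mistakes also works for partial concept classes, where $T^{(\log T)^{1-o(1)}}$ experts can be necessary even with known features [AHHM21]. A polynomial bound must therefore use more than a mistake bound.

Lazaric and Munos [LM09] used covers rebuilt in epochs for classification with random features and adversarial labels. Kakade and Kalai [KK05] studied prediction when the features are known in advance. For the coding problem, Bhatt and Kim [BK21] proved $O(d\log T)$ for a known feature distribution and $\tilde O(\sqrt{dT})$ for an unknown one. Bilodeau, Foster and Roy [BFR23] improved the latter to $O(d\log^2T)$. Both papers assume a well-specified model. Bhatt, Haghtalab and Shetty [BHS23] treat smoothed features with a known base measure.

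Our combinatorial tool is the edge-density bound of Haussler, Littlestone and Warmuth [HLW94]. Haussler [Hau95] applied it after conditioning on a random set of coordinates. Haussler, Kearns and Schapire [HKS94] used it to analyze Bayesian prediction when the target is drawn from a known prior independently of the features. The new ingredient here is the two-color forecaster with its telescoping analysis.

## 2 Preliminaries

### Notation

We write $[n]=\{1,\dots,n\}$ and $x_{1:t}=(x_1,\dots,x_t)$. The domain is $\mathcal X$ and the label set is $\mathcal Y=\{0,\dots,M\}$, where $M\ge1$. Classes are nonempty, and $1\le d\le T$ are integers.

The *pseudo-dimension* $\mathrm{Pdim}(\mathcal F)$ of a real-valued class is the VC dimension of the functions $(x,r)\mapsto\mathbf 1[f(x)\ge r]$, $f\in\mathcal F$. For binary classes it equals the VC dimension. It does not increase when the class is composed with a nondecreasing function.

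A *pattern* of $\mathcal H$ on $x_{1:t}$ is a vector $h(x_{1:t})=(h(x_1),\dots,h(x_t))$ with $h\in\mathcal H$. For $P\subseteq\mathcal Y^I$ and $i\in I$, the set $P_{-i}$ is the projection of $P$ that deletes coordinate $i$. For all classes considered, we make the usual assumption that the set of patterns depends measurably on the points.

A random sequence is *exchangeable* if permuting it does not change its law.

### Definitions

**Definition 2.1 (Sequential cover [WHGS23]).** An *expert* is a map $g$ from finite sequences of features to $\mathcal Y$. A set $\mathcal G$ of experts *covers* $\mathcal H$ on $x_{1:T}$ if
$$\forall h\in\mathcal H\ \ \exists g\in\mathcal G\ \ \forall t\in[T]:\quad g(x_{1:t})=h(x_t).$$
It is a *$(T,\delta)$-cover* if, for every exchangeable $X_{1:T}$, it covers $\mathcal H$ on $X_{1:T}$ with probability at least $1-\delta$.

**Definition 2.2 (Probability assignment).** A *probability assignment* is a family of nonnegative numbers $q(y_{1:t}\mid x_{1:t})$, equal to $1$ for $t=0$, such that
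$$\sum_{y_t}q(y_{1:t}\mid x_{1:t})=q(y_{1:t-1}\mid x_{1:t-1}).$$
Its successive ratios define an online forecaster with total logarithmic loss $-\ln q(y_{1:T}\mid x_{1:T})$.

**Definition 2.3 (Expected worst-case regret [WHGS23]).** A forecaster predicts $\hat y_t\in[0,1]$ from $X_{1:t}$ and $y_{1:t-1}$. Its *regret* against $\mathcal F\subseteq[0,1]^{\mathcal X}$ is
$$\mathbb E\,\sup_{y_{1:T}}\Big[\sum_t\ell(\hat y_t,y_t)-\inf_{f\in\mathcal F}\sum_t\ell(f(X_t),y_t)\Big].$$
Square loss is $\ell(p,y)=(p-y)^2$ with $y\in[0,1]$. Logarithmic loss is $\ell(p,y)=-y\ln p-(1-y)\ln(1-p)$ with $y\in\{0,1\}$. The labels may depend on all the features, including future ones.

We use three known facts. The first is Sauer's lemma applied to the $TM$ pairs $(x_t,r)$ with $r\in[M]$.

**Lemma 2.4 ([Sau72]).** A class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ with $\mathrm{Pdim}(\mathcal H)\le d$ has at most $(eTM/d)^d$ patterns on $T$ points.

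**Lemma 2.5 ([CL06, Section 3.3]).** Given $N$ experts with predictions in $[0,1]$, the exponentially weighted average exceeds the total loss of the best expert by at most $2\ln N$ for square loss, and by at most $\ln N$ for logarithmic loss. This holds for every label sequence.

The third is due to [HLW94] for $M=1$; see [RBR09] for multi-valued versions. We include a proof of the form we need.

**Lemma 2.6 (Density).** Let $I$ be finite, and let $P\subseteq\mathcal Y^I$ be nonempty with pseudo-dimension at most $d$. Then
$$\sum_{i\in I}\big(|P|-|P_{-i}|\big)\le d|P|\qquad\text{and}\qquad\sum_{i\in I}\log_{M+1}\frac{|P|}{|P_{-i}|}\le2d.$$

*Proof.* We prove the first inequality for all $d\ge0$ by induction on $|I|$. It is trivial for $I=\emptyset$. Otherwise fix $n\in I$. For $r\in[M]$, let $E_r(P)$ be the set of $w\in P_{-n}$ that extend to a member of $P$ both with the value $r$ and with some smaller value. A vector with $k$ extensions lies in exactly $k-1$ of these sets, so
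$$|P|=|P_{-n}|+\sum_r|E_r(P)|.\tag{1}$$
If $E_r(P)$ shatters a set of pairs, then $P$ shatters that set together with $(n,r)$. Thus $E_r(P)$ is empty or has pseudo-dimension at most $d-1$.

For $i\ne n$, apply (1) to $P_{-i}$ as well. Since $E_r(P)_{-i}\subseteq E_r(P_{-i})$,
$$|P|-|P_{-i}|\le\big(|P_{-n}|-|(P_{-n})_{-i}|\big)+\sum_r\big(|E_r(P)|-|E_r(P)_{-i}|\big).$$
By induction, the sum over $i\ne n$ is at most $d|P_{-n}|+(d-1)\sum_r|E_r(P)|$. By (1), adding the term $i=n$ gives $d|P|$.

For the second inequality, put $z_i=1-|P_{-i}|/|P|$. Then $0\le z_i\le M/(M+1)$ and $\sum_iz_i\le d$. On this interval, convexity gives $-\log_{M+1}(1-z)\le\frac{M+1}{M}z\le2z$. ∎

## 3 Upper Bound

In this section we construct the cover, by way of a probability assignment that gives substantial mass to every pattern.

**Theorem 3.1 (Upper bound).** Let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ have pseudo-dimension at most $d$, and let $q$ be the assignment defined by Algorithm 1 and (3) below. For exchangeable $X_{1:T}$, put
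$$\Lambda=\max_{h\in\mathcal H}\ \ln\frac1{q(h(X_{1:T})\mid X_{1:T})}.$$
Then
$$\mathbb E\exp\Big(\frac{\Lambda}{2\ln(M+1)}\Big)\le M^d\Big(\frac{eT}d\Big)^{8d}.\tag{2}$$
Moreover, for every $\delta\in(0,1]$ there is a $(T,\delta)$-cover $\mathcal G$ with
$$\ln|\mathcal G|\le2\ln(M+1)\Big(8d\ln\frac{eT}d+d\ln M+\ln\frac1\delta\Big)+\ln2.$$
For binary classes, $\mathbb E\Lambda\le12d\ln(eT/d)$ and $|\mathcal G|\le(eT/d)^{12d}/\delta^2$.

**Proof overview.** The algorithm keeps one set of patterns for each color. A new feature can enlarge both sets, while a new label shrinks only the set of its own color. Lemma 3.2 bounds the loss by the total enlargement. After averaging over colors, the enlargement caused by a point depends on the set of earlier points but not on their order. Lemma 3.3 shows that it is $O(d/t)$ for an average one among $t$ points. Lemma 3.4 turns this into a tail bound strong enough for a union bound over all patterns. Arithmetic coding then converts $q$ into a set of experts.

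> **Algorithm 1: The two-color forecaster**
>
> Draw independent uniform colors $c_1,c_2,\ldots\in\{0,1\}$. Let $P_0^0$ and $P_0^1$ each consist of the empty pattern. In round $t$:
>
> 1. Receive $x_t$. For $a\in\{0,1\}$, let $Q_t^a$ be the set of patterns of $\mathcal H$ on $x_{1:t}$ that extend a member of $P_{t-1}^a$.
> 2. Let $q_t^c(y)$ be the fraction of patterns in $Q_t^{c_t}$ that end in $y$. Use the uniform distribution if this set is empty.
> 3. Receive $y_t$. Set $P_t^{c_t}=\{v\in Q_t^{c_t}:v_t=y_t\}$ and $P_t^{1-c_t}=Q_t^{1-c_t}$.

By induction, $P_t^a$ consists of the patterns on $x_{1:t}$ that agree with the labels of color $a$. Define
$$q(y_{1:t}\mid x_{1:t})=\mathbb E_c\prod_{s\le t}q_s^c(y_s).\tag{3}$$
This is a mixture of probability assignments, and hence is one itself. It depends only on $\mathcal H$.

For the next three lemmas, fix points $x_1,\dots,x_T$, not necessarily distinct, and a target $h^*\in\mathcal H$. For $A\subseteq I\subseteq[T]$, let
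$$\Pi(I,A)=\big\{(h(x_i))_{i\in I}:\ h\in\mathcal H,\ h(x_j)=h^*(x_j)\text{ for all }j\in A\big\}.$$
This set is nonempty, since it contains the pattern of $h^*$. For $i\in I$, define
$$\varphi(I,i)=\mathop{\mathbb E}_{A\subseteq I\setminus\{i\}}\ \log_{M+1}\frac{|\Pi(I,A)|}{|\Pi(I\setminus\{i\},A)|},$$
where $A$ is a uniformly random subset. For a permutation $\sigma$ of $[T]$, put
$$I_t=\{\sigma(1),\dots,\sigma(t)\},\qquad\Phi(\sigma)=\sum_{t=1}^T\varphi(I_t,\sigma(t)).$$

**Lemma 3.2 (Loss is bounded by growth).** Run Algorithm 1 on $x_{\sigma(1)},\dots,x_{\sigma(T)}$ with labels $y_t=h^*(x_{\sigma(t)})$. Then
$$\ln\frac1{q(y_{1:T}\mid x_{\sigma(1)},\dots,x_{\sigma(T)})}\ \le\ \mathbb E_c\sum_t\ln\frac1{q_t^c(y_t)}\ \le\ 2\ln(M+1)\,\Phi(\sigma).$$

*Proof.* The first inequality is Jensen's. For the second, fix the colors. Every set in the algorithm contains the pattern of $h^*$. The ratio $|P_t^a|/|Q_t^a|$ equals $q_t^c(y_t)$ if $a=c_t$, and equals $1$ otherwise. Since $|P_0^a|=1$,
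$$\sum_t\ln\frac1{q_t^c(y_t)}=\sum_a\sum_t\ln\frac{|Q_t^a|}{|P_t^a|}=\sum_a\Big(\sum_t\ln\frac{|Q_t^a|}{|P_{t-1}^a|}-\ln|P_T^a|\Big)\le\sum_a\sum_t\ln\frac{|Q_t^a|}{|P_{t-1}^a|}.$$
Fix $a$ and $t$, and let $A=\{\sigma(s):s<t,\ c_s=a\}$. Up to the naming of coordinates, $Q_t^a=\Pi(I_t,A)$ and $P_{t-1}^a=\Pi(I_{t-1},A)$. When the colors are random, $A$ is a uniform subset of $I_{t-1}$. So the $(a,t)$ term has expectation $\ln(M+1)\,\varphi(I_t,\sigma(t))$. Summing over $t$ and both colors completes the proof. ∎

**Lemma 3.3 (An average point causes little growth).** For every $I\subseteq[T]$, we have $0\le\varphi(I,i)\le1$ for all $i\in I$, and
$$\sum_{i\in I}\varphi(I,i)\le4d.$$

*Proof.* If $i\notin A$, then $\Pi(I\setminus\{i\},A)=\Pi(I,A)_{-i}$. Each member of this projection has between $1$ and $M+1$ extensions, which gives the first claim. Exchanging the sums over $i$ and $A$,
$$\sum_{i\in I}\varphi(I,i)=\frac1{2^{|I|-1}}\sum_{A\subseteq I}\ \sum_{i\in I\setminus A}\log_{M+1}\frac{|\Pi(I,A)|}{|\Pi(I,A)_{-i}|}.$$
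Each $\Pi(I,A)$ has pseudo-dimension at most $d$. By Lemma 2.6, each of the $2^{|I|}$ inner sums is at most $2d$. ∎

**Lemma 3.4 (Random order).** For a uniformly random permutation $\sigma$,
$$\mathbb E\,\Phi(\sigma)\le4d\ln(eT/d)\qquad\text{and}\qquad\mathbb E\,e^{\Phi(\sigma)}\le(eT/d)^{7d}.$$

*Proof.* Write $\varphi_t=\varphi(I_t,\sigma(t))$ and $p_t=\min\{1,4d/t\}$. Condition on $\sigma(t+1),\dots,\sigma(T)$. This determines $I_t$ and every $\varphi_s$ with $s>t$, and leaves $\sigma(t)$ uniform in $I_t$. By Lemma 3.3, the conditional mean of $\varphi_t$ is at most $p_t$. The first claim follows from
$$\sum_tp_t\le4\sum_t\min\{1,d/t\}\le4d\big(1+\ln(T/d)\big).$$
On $[0,1]$ we have $e^z\le1+(e-1)z$, so the conditional mean of $e^{\varphi_t}$ is at most $e^{(e-1)p_t}$. Applying this successively for $t=1,\dots,T$ gives $\mathbb Ee^{\Phi}\le\exp((e-1)\sum_tp_t)$. Finally, $4(e-1)<7$. ∎

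### Proof of the Upper Bound (Theorem 3.1)

By exchangeability, we may reorder $X_{1:T}$ by an independent uniform permutation $\sigma$ without changing the law of $\Lambda$. Condition on the points before reordering. By Lemma 2.4 they carry at most $(eTM/d)^d$ patterns. Choose one target $h^*$ for each pattern, and let $\Phi_{h^*}$ be the corresponding function. These choices do not depend on $\sigma$. Lemmas 3.2 and 3.4 give
$$\mathbb E_\sigma\exp\Big(\frac{\Lambda}{2\ln(M+1)}\Big)\le\sum_{h^*}\mathbb E_\sigma e^{\Phi_{h^*}(\sigma)}\le\Big(\frac{eTM}d\Big)^d\Big(\frac{eT}d\Big)^{7d},$$
which proves (2). By Markov's inequality, with probability at least $1-\delta$,
$$\Lambda\le L:=2\ln(M+1)\Big(8d\ln\frac{eT}d+d\ln M+\ln\frac1\delta\Big).$$

We build the experts by arithmetic coding [CT06]. Associate $[0,1)$ with the empty sequence. Given the interval of $(x_{1:t-1},y_{1:t-1})$ and a feature $x_t$, split it into consecutive half-open intervals of lengths $q(y_{1:t}\mid x_{1:t})$, one for each $y_t\in\mathcal Y$. For every $x_{1:t}$, the intervals of the label sequences $y_{1:t}$ then partition $[0,1)$.

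Let $N=\lceil e^L\rceil\le2e^L$. For $k=0,\dots,N-1$, define $g_k(x_{1:t})$ to be the last entry of the unique $y_{1:t}$ whose interval contains $k/N$.

Suppose $\Lambda\le L$, and let $h\in\mathcal H$. The interval of $h(X_{1:T})$ has length at least $1/N$, so it contains some $k/N$. The intervals of all its prefixes contain this point too. Hence $g_k(X_{1:t})=h(X_t)$ for every $t$, and $\{g_0,\dots,g_{N-1}\}$ is a $(T,\delta)$-cover.

For $M=1$, the bound on $\mathbb E\Lambda$ follows from (2) by Jensen's inequality. The bound on $|\mathcal G|$ follows from $17\ln2<12$ and $d\ln(eT/d)\ge1$. ∎

**Remark 3.5 (Several sources).** Suppose the features are independent, and each comes from one of $K$ unknown distributions according to a fixed unknown schedule. Take $\sigma$ uniform among the permutations that preserve the schedule. In Lemma 3.4, $\sigma(t)$ is then conditionally uniform over $n_t$ elements of $I_t$, where $n_t$ counts the rounds up to $t$ with the same source as round $t$. We may use $p_t=\min\{1,4d/n_t\}$, whose sum is at most $4Kd\ln(eT/d)$. So (2) and the general bound on $\ln|\mathcal G|$ hold with $8Kd$ in place of $8d$.

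The construction also gives a *proper* learner, which commits to a member of $\mathcal H$ before seeing each feature. Proper PAC learning can require an extra logarithmic factor in sample size [BHMZ20]. That factor does not appear in the cumulative number of mistakes.

**Corollary 3.6.** Every binary class of VC dimension at most $d$ has a randomized proper learner that makes at most $8d\ln(eT/d)$ mistakes in expectation, on exchangeable features labeled by any fixed member of the class.

*Proof.* In round $t$, put $a=c_t$, draw a uniform pattern from $P_{t-1}^a$, and use any hypothesis that realizes it. A mistake is possible only if the pattern has no extension by $y_t$, or has two extensions. The probability of this is at most
$$\Big(1-\frac{|P_t^a|}{|P_{t-1}^a|}\Big)+\Big(\frac{|Q_t^a|}{|P_{t-1}^a|}-1\Big)\le\log_2\frac{|P_{t-1}^a|}{|P_t^a|}+\log_2\frac{|Q_t^a|}{|P_{t-1}^a|}=\log_2\frac1{q_t^c(y_t)}.$$
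Here we used $1-z\le-\log_2z$ on $(0,1]$ and $z-1\le\log_2z$ on $[1,2]$. By Lemmas 3.2 and 3.4, the expected sum is at most $2\,\mathbb E\Phi\le8d\ln(eT/d)$. ∎

## 4 Lower Bound

In this section we show that both logarithms in Theorem 3.1 are needed. For binary labels, lower bounds of this order are known [HLW94, WHGS23]. The point of the theorem is that the logarithms multiply.

**Theorem 4.1 (Lower bound).** For all $d,M\ge1$ there is a class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ of pseudo-dimension at most $d$, on a countable domain, with the following property. Let $T\ge16d$ and $J=\lfloor\log_{16}(T/d)\rfloor$. If $\mathcal G$ covers $\mathcal H$ with probability at least $1/2$ under every i.i.d. law, then
$$|\mathcal G|\ge\tfrac14(M+1)^{dJ/2}.$$
For $M=1$, every forecaster has expected square or logarithmic loss at least $dJ/5$, for some i.i.d. features labeled by a fixed member of $\mathcal H$.

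**Proof overview.** A hypothesis consists of $d$ paths in a tree. Features are nodes on these paths, and a label names the next step. Deeper nodes are rarer. A node that is the deepest seen so far on its path has a completely unpredictable label.

### Proof of Theorem 4.1

Let $\mathcal X$ consist of the pairs $(b,s)$, where $b\in[d]$ is a *block* and $s$ is a finite string over $\mathcal Y$. For infinite strings $w=(w^1,\dots,w^d)$, define
$$h_w(b,s)=\begin{cases}w^b_{|s|+1}&\text{if $s$ is a prefix of $w^b$,}\\0&\text{otherwise.}\end{cases}$$
Let $\mathcal H$ consist of all these functions.

Consider two tests $h(b,s)\ge r$ and $h(b,s')\ge r'$ in the same block, with $r,r'>0$ and $|s|\le|s'|$.

- If $s=s'$, one test implies the other.
- If $s$ is not a prefix of $s'$, they cannot both hold.
- If $s$ is a proper prefix of $s'$, passing the second test determines $h(b,s)$.

Tests with $r\le0$ always hold. So a shattered set has at most one pair in each block, and $\mathrm{Pdim}(\mathcal H)\le d$.

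Draw all entries of $w$ independently and uniformly. Independently, draw i.i.d. pairs $(b_t,j_t)$, where $b_t$ is uniform in $[d]$ and $j_t$ is an independent nonnegative integer with $\Pr[j_t\ge j]=16^{-j}$. Let $X_t=(b_t,w^{b_t}_{1:j_t})$. Given $w$, the features are i.i.d.

Call $t$ a *record* if $j_t>j_s$ for every $s<t$ with $b_s=b_t$. Let $R$ be the number of records.

**Claim 4.2.** We have $\mathbb ER\ge7dJ/8$ and $\Pr[R<dJ/2]\le1/4$.

*Proof.* For $b\in[d]$ and $0\le j<J$, call $(b,j)$ *good* if some round has $b_t=b$ and $j_t\ge j$, and the first such round has $j_t=j$. Distinct good pairs give distinct records. A pair fails to be good with probability at most
$$\exp(-16^{-j}T/d)+\tfrac1{16}\le e^{-16}+\tfrac1{16}\le\tfrac18.$$
There are $dJ$ pairs, which gives the first bound. Markov's inequality for the number of failures gives the second. ∎

Condition on all the pairs $(b_t,j_t)$. At a record $t$, the label is $w^{b_t}_{j_t+1}$. The features $X_{1:t}$ and the earlier labels depend only on other entries of $w$, so this label is uniform given them. A fixed expert therefore agrees with $h_w$ in every round with conditional probability at most $(M+1)^{-R}$. Averaging the covering guarantee over $w$ and using Claim 4.2,
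$$\tfrac12\le\Pr[\text{some }g\in\mathcal G\text{ agrees with }h_w\text{ in every round}]\le\tfrac14+|\mathcal G|(M+1)^{-dJ/2}.$$

For $M=1$, the label at a record is a fair coin. Any prediction then has expected loss at least $1/4$, under either loss. The expected total is at least $7dJ/32\ge dJ/5$ on average over $w$, and so for some fixed $w$. ∎

**Remark 4.3.** Divide all labels by $M$. An expert that approximates a hypothesis to within $\alpha<1/(2M)$ in every round can be rounded to an exact one. Hence, for small $\alpha$, covers of uniform accuracy $\alpha$ for $[0,1]$-valued classes can require $\ln|\mathcal G|=\Omega(d\log(1/\alpha)\log(T/d))$.

## 5 Regret Bounds

We now derive the consequences for prediction.

**Theorem 5.1 (Regret).** In each case below there is a deterministic forecaster with the stated guarantee for all exchangeable features.

**(a)** Let $\mathcal H$ be binary with VC dimension at most $d$, and let $\mathcal F=\{x\mapsto\theta_{h(x)}:h\in\mathcal H,\ \theta_0,\theta_1\in[0,1]\}$. The regret under logarithmic loss is at most $14d\ln(eT/d)$.

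In the remaining cases, $\mathcal F\subseteq[0,1]^{\mathcal X}$ is any class of pseudo-dimension at most $d$.

**(b)** The regret under square loss is $O(d\log(eT/d))$.

**(c)** Suppose that, given the features, the labels are independent with laws $\mathrm{Bernoulli}(f(X_t))$ for a fixed unknown $f\in\mathcal F$. The expected logarithmic loss exceeds that of $f$ by at most $12d\ln(eT/d)$.

**(d)** For $T\ge3$, the regret under logarithmic loss is $O(d\log T\log\log T)$.

By Theorem 4.1, parts (a)–(c) are optimal up to constants for $T\ge16d$, in the worst case over classes.

**Proof overview.** Parts (a) and (c) use the assignment $q$ directly. For (b) and (d), Remark 4.3 rules out small covers of uniform accuracy $1/T$. However, a small *total* approximation error is enough, and randomized rounding provides it.

For $f:\mathcal X\to[0,M]$ and $u\in[0,1)$, put
$$h_f(x,u)=\lfloor f(x)+u\rfloor\in\mathcal Y.$$
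Then $\int_0^1h_f(x,u)\,du=f(x)$. Also, $h_f(x,u)\ge r$ if and only if $f(x)\ge\lceil r\rceil-u$, so passing from $f$ to $h_f$ does not increase the pseudo-dimension. Let $U_1,\dots,U_T$ be independent uniform variables on $[0,1)$, independent of the features. The pairs $(X_t,U_t)$ are exchangeable.

**Lemma 5.2 (Covering in total error).** Let $\mathcal F\subseteq[0,M]^{\mathcal X}$ have pseudo-dimension at most $d$, and put $B=d\ln(M+1)\ln(eTM/d)$. There are $e^{O(B)}$ experts, whose predictions $\bar g_t\in[0,M]$ depend on $X_{1:t}$ and $U_{1:t}$, such that for all exchangeable features
$$\mathbb E\ \sup_{f\in\mathcal F}\ \min_g\ \sum_t|\bar g_t-f(X_t)|=O(B).$$

*Proof.* Let $k=\lceil T/d\rceil$, and round every $f$ down to a multiple of $1/k$. This changes the sum by at most $d$, so we may assume that $\mathcal F$ is already rounded. By Lemma 2.4, it has at most $S=(eTMk/d)^d$ patterns on $T$ points, and $\ln S=O(B)$.

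Put $\delta=d/(TM)$. Theorem 3.1 gives a $(T,\delta)$-cover $\mathcal G$ of $\{h_f:f\in\mathcal F\}$ with $\ln|\mathcal G|=O(B)$. For $g\in\mathcal G$, let $g_t(u)$ be its output in round $t$ when $U_t$ is replaced by $u$. Clip $g_t(u)$ to the interval $[g_t(U_t)-1,\ g_t(U_t)+1]$, and let $\bar g_t$ be the average of the clipped value over $u\in[0,1)$.

For a pair $(f,g)$, let $\pi_t$ be the measure of $\{u:g_t(u)\ne h_f(X_t,u)\}$. Say that $g$ *matches* $f$ if $g_t(U_t)=h_f(X_t,U_t)$ for all $t$. In that case all values of $h_f(X_t,\cdot)$ lie in the clipping interval, which has length $2$. Therefore
$$|\bar g_t-f(X_t)|\le2\pi_t.\tag{4}$$

Condition on the features and fix $(f,g)$. The variables $U_{1:t-1}$ determine $\pi_t$, and given them, agreement in round $t$ has probability $1-\pi_t$. Since $(1-\pi)e^\pi\le1$, induction over the rounds gives
$$\mathbb E\Big[\mathbf 1[g\text{ matches }f]\,\exp\Big(\sum_t\pi_t\Big)\Big]\le1.$$
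The quantity inside the expectation depends on $f$ only through its pattern. By Markov's inequality and a union bound, with probability at least $1-\delta$ every matching pair has $\sum_t\pi_t\le\ln(S|\mathcal G|/\delta)$.

Also, with probability at least $1-\delta$, every $f$ has a matching expert. When either event fails, the total error is at most $TM$. By (4), the expectation in the lemma is at most $2\ln(S|\mathcal G|/\delta)+2\delta TM=O(B)$. ∎

### Proof of Theorem 5.1

**(a)** Let $q$ be the assignment of Theorem 3.1 for $\mathcal H$, and define
$$p(y_{1:t}\mid x_{1:t})=\sum_{v\in\{0,1\}^t}q(v\mid x_{1:t})\int_0^1\!\!\int_0^1\prod_{s\le t}\theta_{v_s}^{y_s}(1-\theta_{v_s})^{1-y_s}\,d\theta_0\,d\theta_1.$$
Summing over $y_t$ and then over $v_t$ shows that $p$ is a probability assignment. For $0\le k\le n\le T$,
$$\int_0^1\theta^k(1-\theta)^{n-k}\,d\theta=\frac1{(n+1)\binom nk}\ge\frac{\max_\theta\theta^k(1-\theta)^{n-k}}{T+1}.$$
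Keep only the term $v=h(X_{1:T})$ and apply this bound to both integrals. For every label sequence, the loss of $p$ exceeds that of any $(h,\theta_0,\theta_1)$ by at most $\Lambda+2\ln(T+1)$. Now take expectations and use $\ln(T+1)\le d\ln(eT/d)$.

**(b)** Run exponential weights on the experts of Lemma 5.2 with $M=1$. Square loss is $2$-Lipschitz in the prediction. By Lemma 2.5, for every label sequence the excess loss is at most
$$2\ln|\mathcal G|+2\sup_f\min_g\sum_t|\bar g_t-f(X_t)|.$$
This bound does not depend on the labels, and its expectation is $O(d\log(eT/d))$. Averaging the predictions over $U_{1:T}$ gives a deterministic forecaster, whose regret is no larger by convexity.

**(c)** Let $q$ be the assignment for the binary class $\{h_f:f\in\mathcal F\}$, and let $\Lambda$ be its variable from Theorem 3.1. Use the probability assignment
$$p(y_{1:t}\mid x_{1:t})=\mathbb E_U\,q\big(y_{1:t}\mid(x_s,U_s)_{s\le t}\big).$$
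Fix sequences $x$ and $y$ of length $T$, and let $E$ be the event that $h_f(x_t,U_t)=y_t$ for all $t$. Its probability is exactly the likelihood $p_f(y\mid x)$. On $E$, the value of $q$ is at least $e^{-\Lambda}$. If $p_f(y\mid x)>0$, Jensen's inequality gives
$$p(y\mid x)\ge p_f(y\mid x)\,\exp\big(-\mathbb E_U[\Lambda\mid E]\big).$$
The labels have the same joint law with the features as $Y_t=h_f(X_t,U_t)$. Averaging over this law,
$$\mathbb E\ln\frac{p_f(Y\mid X)}{p(Y\mid X)}\le\mathbb E\Lambda\le12d\ln(eT/d).$$

**(d)** Clip every $f$ to $[1/(T+1),\,T/(T+1)]$. This increases its total loss by at most $T\ln(1+1/T)\le1$. The functions $\ln\frac f{1-f}+\ln T$ take values in $[0,M]$ for $M=\lceil2\ln T\rceil$, and form a class of pseudo-dimension at most $d$. Apply Lemma 5.2 to this class, and map the experts' predictions back to probabilities by the inverse transformation.

Logarithmic loss is $1$-Lipschitz in the log-odds. The argument for (b) therefore gives regret
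$$O\big(d\log(M+1)\log(eTM/d)\big)=O(d\log T\log\log T).\qquad∎$$
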